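# Forecastability and Ergodicity of Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal proved that adaptive MCMC converges under Diminishing Adaptation and Containment. We prove a more general theorem, in which the kernel may change substantially at every step, provided the changes can be asymptotically forecast and a weak minorisation condition holds. We then consider Gaussian random-walk Metropolis with covariances in a compact set, ergodic random-scan Gibbs samplers for a density with selection probabilities bounded below, and certain compact families of lazy kernels. For these, Containment supplies the minorisation, and we obtain a converse: all algorithms which satisfy Containment and whose kernel sequence has a given law are ergodic *if and only if* that law is forecastable.

## 1. Introduction.

The efficiency of a Markov chain Monte Carlo (MCMC) sampler usually depends on tuning parameters. An adaptive sampler revises them using its own output. This feedback can change the limiting distribution, even when every available kernel preserves the target $\pi(\cdot)$.

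The standard convergence theorem is that of Roberts and Rosenthal (2007, Theorems 5 and 13). It assumes *Containment*, that the convergence time of the current kernel from the current state is bounded in probability, and *Diminishing Adaptation*, that consecutive kernels become uniformly close.

Much later work concerns the first assumption. Bai et al. (2011) and Craiu et al. (2015) give ways to verify it, and Fort et al. (2011) allow convergence times to grow if the adaptation decays fast enough. The second assumption has been weakened by changing the distance between kernels. Brown and Rosenthal (2024) use Wasserstein distances and obtain weak convergence, while Chotard (2026) asks for closeness only on compact sets. These results still require consecutive kernels to become close.

There are also results without Diminishing Adaptation. Chimisov et al. (2018) and Laitinen and Vihola (2024) prove laws of large numbers when the changes are rare or small on average. However, the former restore Diminishing Adaptation to obtain convergence in distribution, and the latter do not treat that question. Persistent large changes are known to be harmless for special designs, such as adaptation at regeneration times (Gilks et al., 1998), certain independence samplers (Holden et al., 2009), and, under a mixing condition, adaptation which ignores the chain.

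Diminishing Adaptation is a property of the law of the kernel sequence alone, which we call the *tuning law*. In this paper, we ask for the weakest property of that law which can take its place. The answer, for the families named in the abstract, is *forecastability*: for each fixed $k$, the kernel to be used $k$ steps ahead is asymptotically determined by those used so far. For finitely many distinct lazy ergodic kernels, this says that the conditional entropy of the next kernel tends to zero. The necessity concerns all algorithms with a given tuning law; an individual algorithm can converge without it.

The principle that feedback is limited by the information it carries is not new. It appears in the thermodynamics of feedback control (e.g. Cao and Feito, 2009), and is related to the disjointness of zero-entropy and independent processes (Furstenberg, 1967). We use no results from those works, and know of no earlier characterisation of the present kind for adaptive MCMC.

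After the definitions (Section 2) and examples (Sections 3 and 4), we prove a general ergodicity theorem (Section 5). We verify its hypotheses from Containment in four settings, one of which is the theorem of Roberts and Rosenthal (Section 6). We then prove the converse and the resulting characterisation, Theorem 12 (Section 7). For finite, lazy, uniformly ergodic families we find the worst asymptotic bias up to constants (Section 8). We close with ergodic averages (Section 9) and a discussion (Section 10).

## 2. Preliminaries.

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of Markov kernels on $\mathcal X$, with $\pi P_\gamma=\pi$ for all $\gamma$. Write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. Such suprema may be restricted to a countable algebra $\mathcal A$ generating the Borel sets, so they are measurable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\pi)$.

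An *adaptive algorithm* is a process $\{(X_n,\Gamma_n)\}$, adapted to a filtration $\{\mathcal G_n\}$, such that

$$\mathbf P[X_{n+1}\in B\mid\mathcal G_n]=P_{\Gamma_n}(X_n,B). \tag{1}$$

The initial distribution is part of the algorithm, and may be a point mass. The algorithm is *ergodic* if $T_n=\|\mathcal L(X_n)-\pi\|\to0$. Its *tuning law* is the law $Q$ of $\Gamma=(\Gamma_0,\Gamma_1,\ldots)$. We put

$$\mathcal H_n=\sigma(\Gamma_0,\ldots,\Gamma_n),\qquad K_{n,N}=\mathcal L(X_{n+N}\mid\mathcal G_n).$$

Let $\Delta(\gamma,\gamma')=\sup_x\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|$, which we assume measurable. Replacing one factor at a time gives, for every probability measure $\mu$,

$$\|\mu P_{\gamma_1}\cdots P_{\gamma_N}-\mu P_{\gamma_1'}\cdots P_{\gamma_N'}\|\le\sum_{i=1}^N\Delta(\gamma_i,\gamma_i'). \tag{2}$$

*Diminishing Adaptation* means that $\Delta(\Gamma_{n+1},\Gamma_n)\to0$ in probability. Let $d_N(x,\gamma)=\|P_\gamma^N(x,\cdot)-\pi\|$. *Containment* means that, for each $\epsilon>0$, the times $\inf\{N\ge1:d_N(X_n,\Gamma_n)\le\epsilon\}$ are bounded in probability. Since $d_N\le1$ is non-increasing in $N$, this is equivalent to

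$$\psi(N):=\sup_n\mathbf E\,d_N(X_n,\Gamma_n)\to0\qquad\text{as }N\to\infty .$$

A *forecast* is an array of $\mathcal G_n$-measurable, $\mathcal Y$-valued random variables $\Gamma_{n,k}$, with $\Gamma_{n,0}=\Gamma_n$. We say that *Forecastable Adaptation* holds if some forecast satisfies, for each fixed $k$,

$$e_{n,k}:=\|P_{\Gamma_{n+k}}(X_{n+k},\cdot)-P_{\Gamma_{n,k}}(X_{n+k},\cdot)\|\to0\quad\text{in probability as }n\to\infty .$$

The adaptation is *uniformly forecastable* if we can arrange the stronger property that $\Delta(\Gamma_{n+k},\Gamma_{n,k})\to0$ in probability for each $k$. The *tuning law is forecastable* if this stronger property holds with $\mathcal H_n$-measurable $\Gamma_{n,k}$. This last notion depends only on $Q$.

We also need a minorisation condition. For a probability measure $\mu$ and $0<c\le1$, let

$$\rho_c(\mu)=\sup_B\,[\pi(B)-\mu(B)/c]\in[0,1].$$

Thus $\mu(B)\ge c\,[\pi(B)-\rho_c(\mu)]$ for all $B$. Decreasing $c$ cannot increase $\rho_c$, and for probability measures $\mu,\mu',\nu$,

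$$|\rho_c(\mu)-\rho_c(\mu')|\le\|\mu-\mu'\|/c,\qquad \rho_c(\mu)\le\|\nu-\pi\|\ \text{ whenever }\mu\ge c\nu . \tag{3}$$

We say that *Accessibility* holds if for each $\epsilon>0$ there are $W\in\mathbf N$ and $c\in(0,1]$ with $\limsup_n\mathbf E\,\rho_c(K_{n,W})\le\epsilon$. That is, the algorithm usually has some chance, however small, of reaching most of the target in $W$ steps.

Finally, we name three kinds of families.

- A family is *lazy* if there is $a\in(0,1)$ with $P_\gamma(x,\{x\})\ge a$ for all $x$ and $\gamma$.
- In the *Metropolis family*, $\pi$ has an arbitrary finite Lebesgue density $p$ on $\mathbf R^d$, and $\mathcal Y$ is a compact set of positive definite matrices. The kernel $P_\gamma$ proposes an increment with the $N(0,\gamma)$ density $q_\gamma$. It accepts a move from $x$ to $y$ with probability $\min[1,p(y)/p(x)]$, taken to be 1 if $p(x)=0$ (cf. Haario et al., 2001).
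- In the *Gibbs family*, $\pi$ has a Lebesgue density on $\mathbf R^d$, and $P_\gamma=\sum_i\gamma_iP^{(i)}$, where $P^{(i)}$ redraws coordinate $i$ from its full conditional. Here $\mathcal Y$ consists of the probability vectors with all $\gamma_i\ge\kappa$, for a fixed $\kappa>0$ (cf. Łatuszyński et al., 2013).

## 3. Some Special Cases.

Each of the following is uniformly forecastable.

- *Diminishing Adaptation.* Take $\Gamma_{n,k}=\Gamma_n$. Here the tuning law is forecastable too.
- *Adaptation around a schedule.* Let $\Gamma_n=F_n(\Theta_n)$, where $\Theta_n$ is adapted, $\mathrm{dist}(\Theta_{n+1},\Theta_n)\to0$ in probability, and the deterministic maps $F_n$ into $(\mathcal Y,\Delta)$ are uniformly equicontinuous. Take $\Gamma_{n,k}=F_{n+k}(\Theta_n)$. The maps $F_n$ need not be periodic or slowly varying in $n$.
- *Delayed adaptation.* Let $\Gamma_n$ be $\mathcal G_{n-L_n}$-measurable, where the deterministic lags $L_n\le n$ tend to infinity, however slowly. For fixed $k$ and large $n$, take $\Gamma_{n,k}=\Gamma_{n+k}$. The case $L_n=n$ covers adaptation which ignores the chain, once its randomness is included in $\mathcal G_0$.

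When $\mathcal Y$ is finite, it is enough to look one step ahead. Let $\phi_n(\Gamma_0,\ldots,\Gamma_n)$ be a most likely value of $\Gamma_{n+1}$ given $\mathcal H_n$, and let

$$p_n=\mathbf P[\Gamma_{n+1}\ne\phi_n(\Gamma_0,\ldots,\Gamma_n)].$$

The *greedy forecast* is defined recursively by $\Gamma_{n,k+1}=\phi_{n+k}(\Gamma_0,\ldots,\Gamma_n,\Gamma_{n,1},\ldots,\Gamma_{n,k})$.

**Proposition 1.** *For a finite family of distinct kernels, the following are equivalent: (i) the tuning law is forecastable; (ii) $p_n\to0$; (iii) the conditional entropy $H(\Gamma_{n+1}\mid\Gamma_0,\ldots,\Gamma_n)$ tends to 0.*

**Proof.** Since $\Delta$ is bounded away from zero off the diagonal, the case $k=1$ of (i) already gives (ii). Conversely, the greedy forecast has $\mathbf P[\Gamma_{n,k}\ne\Gamma_{n+k}]\le p_n+\cdots+p_{n+k-1}$. Fano's inequality shows that (ii) implies (iii). Finally, a probability vector $w$ has entropy at least $-\log\max_iw_i\ge1-\max_iw_i$, so (iii) implies (ii). ∎

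## 4. Running Example.

Let $\mathcal X=\{-1,1\}$ with $\pi$ uniform, let $\mathcal Y=[1/4,7/8]$, and let $P_\gamma(x,\{x\})=(1+\gamma)/2$. The family is lazy, every algorithm satisfies Containment, and

$$\mathbf E[X_{n+1}\mid\mathcal G_n]=\Gamma_nX_n. \tag{4}$$

**Example 2.** (a) Let $\Gamma_n=\frac12+\frac14X_n$. Then $\mathbf EX_{n+1}=\frac12\mathbf EX_n+\frac14$, so $\mathbf EX_n\to\frac12$ and ergodicity fails.

(b) Let $\Gamma_n=\frac12+\frac14X_{n-L_n}$, with $L_n=\lfloor\log(n+1)\rfloor$. Whenever $L_{n+1}=L_n$, we have $\Delta(\Gamma_{n+1},\Gamma_n)=\frac14$ with probability at least $\frac18$. So the adaptation does not diminish, even on average. Nevertheless, this algorithm is ergodic by Theorem 6(b) below.

(c) Let $\Gamma_n=\frac12+\frac18X_{n-1}+2^{-n-3}X_n$, with $X_{-1}=0$. Then $\mathcal H_n$ determines $X_n$, and hence determines $\Gamma_{n+1}$ to within $2^{-n-4}$. But for $n\ge1$, (4) gives $\mathbf E[X_nX_{n-1}]=\mathbf E\Gamma_{n-1}\ge\frac14$. Hence $\mathbf EX_{n+1}\ge\frac12\mathbf EX_n+\frac1{32}$, and ergodicity fails. For infinite $\mathcal Y$, one-step forecasts are therefore not enough. ∎

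## 5. A General Ergodicity Theorem.

Our first theorem places no further restriction on the family of kernels.

**Theorem 3.** *An adaptive algorithm with Forecastable Adaptation and Accessibility is ergodic. Moreover,*

$$\tau(N):=\limsup_{n\to\infty}\mathbf E\|K_{n,N}-\pi\|\to0\qquad\text{as }N\to\infty .$$

We use two lemmas. The first is the coupling estimate of Roberts and Rosenthal, with their frozen kernel replaced by a forecast.

**Lemma 4.** *For any forecast and $0\le i\le j$,*

$$\mathbf E\big\|K_{n+i,\,j-i}-\delta_{X_{n+i}}P_{\Gamma_{n,i}}\cdots P_{\Gamma_{n,j-1}}\big\|\le\sum_{k=i}^{j-1}\mathbf E\,e_{n,k}.$$

**Proof.** For $k\ge i$, let $\lambda_k=\mathcal L(X_{n+k}\mid\mathcal G_{n+i})$. Since $\Gamma_{n,k}$ is $\mathcal G_{n+i}$-measurable, (1) gives

$$(\lambda_{k+1}-\lambda_kP_{\Gamma_{n,k}})(B)=\mathbf E\big[P_{\Gamma_{n+k}}(X_{n+k},B)-P_{\Gamma_{n,k}}(X_{n+k},B)\,\big|\,\mathcal G_{n+i}\big].$$

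Hence $\mathbf E\|\lambda_{k+1}-\lambda_kP_{\Gamma_{n,k}}\|\le\mathbf Ee_{n,k}$. Now sum over $k$, using that Markov kernels do not increase total variation distance. ∎

The second is a variant of Doeblin's argument (see Forré, 2026, for related domination arguments for a single kernel). It needs a minorisation only at the states charged by the current law.

**Lemma 5.** *Let $S$ be a Markov kernel with $\pi S=\pi$, and let $g(x)=\rho_c(S(x,\cdot))$. If $\mu$ is a probability measure and $t=\|\mu-\pi\|$, then*

$$\|\mu S-\pi\|\le t-ct^2+c\,\mu(g).$$

**Proof.** Let $\mu-\pi=\sigma_+-\sigma_-$ be the Jordan decomposition. Both parts have mass $t$, with $\sigma_+\le\mu$ and $\sigma_-\le\pi$. Fix $B$, and let $m=\min[t,\pi(B)]$. Then $\sigma_-S(B)\le m$, while

$$\sigma_+S(B)\ge c\int[\pi(B)-g(x)]\,\sigma_+(dx)\ge ctm-c\mu(g).$$

So $(\pi-\mu S)(B)\le m(1-ct)+c\mu(g)\le t(1-ct)+c\mu(g)$. Take the supremum over $B$. ∎

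**Proof of Theorem 3.** Since $K_{n,N+1}(B)=\mathbf E[K_{n+1,N}(B)\mid\mathcal G_n]$, the sequence $\tau(N)$ is non-increasing. Call its limit $\tau$. Fix $\epsilon>0$, and take $W$ and $c$ from Accessibility. We may assume $c\le\frac12$, so that $\varphi(t)=t-ct^2$ is increasing and concave on $[0,1]$.

Fix $N$, and define the $\mathcal G_n$-measurable objects

$$\mu_n=\delta_{X_n}P_{\Gamma_{n,0}}\cdots P_{\Gamma_{n,N-1}},\qquad S_n=P_{\Gamma_{n,N}}\cdots P_{\Gamma_{n,N+W-1}},\qquad g_n(x)=\rho_c(S_n(x,\cdot)).$$

By Lemma 4, each of

$$\|K_{n,N}-\mu_n\|,\qquad\|K_{n,N+W}-\mu_nS_n\|,\qquad\|K_{n+N,W}-S_n(X_{n+N},\cdot)\|$$

has expectation tending to 0 as $n\to\infty$. The first and third of these limits, together with (3), give

$$\mathbf E\,\mu_n(g_n)=\mathbf E\,g_n(X_{n+N})+o(1)=\mathbf E\,\rho_c(K_{n+N,W})+o(1)\le\epsilon+o(1).$$

By Lemma 5 and Jensen's inequality,

$$\mathbf E\|\mu_nS_n-\pi\|\le\varphi\big(\mathbf E\|\mu_n-\pi\|\big)+c\epsilon+o(1).$$

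The first and second limits now yield $\tau(N+W)\le\varphi(\tau(N))+c\epsilon$. Letting $N\to\infty$ gives $\tau\le\tau-c\tau^2+c\epsilon$, so $\tau^2\le\epsilon$. Hence $\tau=0$. Finally, $T_{n+N}\le\mathbf E\|K_{n,N}-\pi\|$, so $\limsup_nT_n\le\tau(N)$ for every $N$. ∎

## 6. Connections to Containment.

Containment describes repeated use of one kernel, whereas a forecastable algorithm may never use the same kernel twice in succession. Nevertheless, Containment is often all that must be checked.

**Theorem 6.** *Consider an adaptive algorithm satisfying Containment and any one of the following:*

*(a) Diminishing Adaptation holds;*

*(b) the adaptation is uniformly forecastable, the family is lazy, and $(\mathcal Y,\Delta)$ is totally bounded;*

*(c) Forecastable Adaptation holds, and the kernels form a Metropolis family;*

*(d) Forecastable Adaptation holds, and there is $\kappa>0$ with $P_{\gamma'}\ge\kappa P_\gamma$ for all $\gamma,\gamma'$, as in the Gibbs family.*

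*Then the hypotheses of Theorem 3 hold, so the algorithm is ergodic.*

**Proof.** In each case we need only prove Accessibility.

(a) Lemma 4 with $\Gamma_{n,k}=\Gamma_n$ gives $\limsup_n\mathbf E\|K_{n,N}-\pi\|\le\psi(N)$. Take $c=1$ and $W=N$ large.

(b) Given $\epsilon>0$, choose $N$ with $\psi(N)\le\epsilon$. Cover $\mathcal Y$ by finitely many sets, say $q$, of $\Delta$-diameter at most $\epsilon/N$. Put $W=2qN$ and $c=a^W$. For fixed $n$, define

$$\mu_j=\delta_{X_n}P_{\Gamma_{n,0}}\cdots P_{\Gamma_{n,j-1}},\qquad s_j=\int d_N(x,\Gamma_{n,j})\,\mu_j(dx),\qquad\bar s=\frac1W\sum_{j=0}^{W-1}s_j .$$

By Lemma 4 and then (2), as $n\to\infty$,

$$\mathbf Es_j\le\mathbf E\,d_N(X_{n+j},\Gamma_{n,j})+o(1)\le\psi(N)+N\,\mathbf E\Delta(\Gamma_{n+j},\Gamma_{n,j})+o(1)\le\epsilon+o(1).$$

At least $W/2=qN$ of the indices $j<W$ have $s_j\le2\bar s$. Among them are $j_1<\cdots<j_N$ whose forecasts lie in one set of the cover. Let

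$$\nu=\mu_{j_1}P_{\Gamma_{n,j_1}}P_{\Gamma_{n,j_2}}\cdots P_{\Gamma_{n,j_N}}.$$

Bounding each of the other kernels after index $j_1$ below by $aI$ gives $\mu_W\ge c\nu$. Comparing $\nu$ with $\mu_{j_1}P^N_{\Gamma_{n,j_1}}$ by (2) gives $\|\nu-\pi\|\le\epsilon+s_{j_1}$. So $\rho_c(\mu_W)\le\epsilon+2\bar s$ by (3). Lemma 4 and (3) then give $\limsup_n\mathbf E\rho_c(K_{n,W})\le3\epsilon$.

(c) Let $U_\ell=\{x:|x|\le\ell,\ p(x)\le\ell\}$. For $x,y\in U_\ell$, the acceptance probability is at least $p(y)/\ell$, and $q_\gamma(y-x)$ is bounded away from zero, uniformly in $\gamma$. So there is $c=c(\ell)\in(0,1]$ with

$$P_\gamma(x,B)\ge c\,\pi(B\cap U_\ell),\qquad x\in U_\ell,\ \gamma\in\mathcal Y. \tag{5}$$

Hence $\mathbf E\rho_c(K_{n,1})\le\pi(U_\ell^c)+\mathbf P[X_n\notin U_\ell]$.

Fix $N$. We claim that, for large $\ell$, we have $d_N(x,\gamma)\ge\frac12$ for all $x\notin U_\ell$ and all $\gamma$. Suppose first that $|x|>\ell$. The displacement in $N$ steps is at most the total length of $N$ Gaussian increments, which is tight uniformly in $\gamma$. So for large $\ell$, the ball $\{|y|\le\ell/2\}$ has probability at most $\frac14$ under $P_\gamma^N(x,\cdot)$ and at least $\frac34$ under $\pi$. Suppose instead that $p(x)>\ell$. The probability of leaving $x$ in one step is at most $\sup_{\gamma,z}q_\gamma(z)/\ell$. So $P_\gamma^N(x,\{x\})\ge\frac12$ for large $\ell$, while $\pi\{x\}=0$.

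The claim gives $\mathbf P[X_n\notin U_\ell]\le2\psi(N)$. Choosing first $N$ and then $\ell$ large proves Accessibility with $W=1$.

(d) Induction using (1) gives $K_{n,N}\ge\kappa^NP^N_{\Gamma_n}(X_n,\cdot)$. So $\mathbf E\rho_{\kappa^N}(K_{n,N})\le\psi(N)$ by (3). ∎

Part (a) is the theorem of Roberts and Rosenthal, so Theorem 3 contains it. By Example 2(b), the inclusion is strict. Their drift criterion for Containment (the proof of their Theorem 18) makes no use of Diminishing Adaptation, and remains available in the other three cases.

Neither structural assumption in part (b) can be removed.

**Example 7.** Let $\pi=\delta_0$. On $\{0,1,2\}$, let $P_1$ send $1\to2\to0\to0$, and let $P_2$ send $2\to1\to0\to0$. Both kernels converge in two steps. Yet alternating them from $X_0=1$, beginning with $P_1$, never reaches 0.

Next, on $\{0,1,2,\ldots\}$ with $\mathcal Y=\mathbf N$, let $P_\gamma$ stay put with probability $\frac12$. Otherwise, let it move to $\gamma+1$ if $1\le x\le\gamma$, and to 0 if not. This family is lazy, and $d_N\le(N+1)2^{-N}$ everywhere. Yet if $X_0=1$ and $\Gamma_n=n+1$, then $1\le X_n\le n+1$ for all $n$. ∎

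## 7. Necessity of Forecastability.

We now fix a family of kernels and a tuning law which is not forecastable, and construct an algorithm which fails. We use the following conditions on the family.

(R1) $\mathcal Y$ is a compact metric space, $\Delta$ is continuous, and distinct values of $\gamma$ give distinct operators on $L^2(\pi)$.

(R2) For each $\gamma$, we have $d_N(x,\gamma)\to0$ for $\pi$-a.e. $x$.

(R3) Either every $P_\gamma$ is reversible, or the family is lazy.

(R4) Either $\mathcal Y$ is finite, or there is a linear subspace $L\subseteq L^2(\pi)$ which contains the range of every $P_\gamma$ and on which every $P_\gamma$ is one-to-one.

**Theorem 8.** *Assume (R1)–(R4), and let $Q$ be a tuning law which is not forecastable. Then there is an adaptive algorithm with tuning law $Q$ and $X_0\sim\pi$ which satisfies Containment but is not ergodic.*

The idea is to draw the whole kernel sequence first, and occasionally tilt one transition using the unforeseen part of the coming kernels. The tilt has conditional mean zero, so (1) survives. But it is correlated with those kernels, and this produces a bias. Our first lemma lets the chain recover between tilts.

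**Lemma 9.** *Assume (R1)–(R3). Then:*

*(i) $\bar d_N:=\sup_\gamma\int d_N(x,\gamma)\,\pi(dx)\to0$.*

*(ii) There is $b>0$ such that $b\|h-S^2h\|_2^2\le\|h\|_2^2-\|Sh\|_2^2$ for all $h\in L^2(\pi)$, whenever $S$ is some $P_\gamma$ or its adjoint.*

*(iii) For $1\le C<\infty$, let $\omega_C(m)$ be the supremum of $\|\mu P_{\gamma_1}\cdots P_{\gamma_m}-\pi\|$ over all $\gamma_1,\ldots,\gamma_m$ and all probability measures $\mu\le C\pi$. Then $\omega_C(m)\to0$.*

**Proof.** (i) The integrals are continuous in $\gamma$ by (2), and decrease to 0 by (R2). Apply Dini's theorem.

(ii) In the reversible case $0\le I-S^2\le I$, so the right side equals $\langle h,(I-S^2)h\rangle\ge\|h-S^2h\|_2^2$. In the lazy case $S=aI+(1-a)V$, where $V$ is a contraction of $L^2(\pi)$. Hence

$$\|Sh\|_2^2=a\|h\|_2^2+(1-a)\|Vh\|_2^2-a(1-a)\|h-Vh\|_2^2\le\|h\|_2^2-a\|h-Sh\|_2^2 .$$

Since $\|h-S^2h\|_2\le2\|h-Sh\|_2$, we may take $b=a/4$.

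(iii) Let $\mu_j=\mu P_{\gamma_1}\cdots P_{\gamma_j}$, with density $h_j\le C$. Then $h_{j+1}=P^*_{\gamma_{j+1}}h_j$ and $\|h_0\|_2^2\le C$. So some $j<m$ has $\|h_j\|_2^2-\|h_{j+1}\|_2^2\le C/m$. Writing $P=P_{\gamma_{j+1}}$, part (ii) gives $\|\mu_j-\mu_jP^2\|\le\sqrt{C/(bm)}$. Therefore, for every $N$,

$$\|\mu_m-\pi\|\le\|\mu_j-\pi\|\le\|\mu_j-\mu_jP^{2N}\|+\|\mu_jP^{2N}-\pi\|\le N\sqrt{C/(bm)}+C\bar d_{2N}.$$

Let $m\to\infty$ and then $N\to\infty$. ∎

To measure the effect of a tilt, define

$$\mathcal C_\gamma(v,g)=\pi\big(P_\gamma(vg)-(P_\gamma v)(P_\gamma g)\big)=\langle v,g\rangle-\langle P_\gamma v,P_\gamma g\rangle,$$

and for $A,B\in\mathcal A$ and $k\ge1$, let

$$z_{A,B,k}(\gamma_0,\ldots,\gamma_k)=\mathcal C_{\gamma_0}\big(\mathbf 1_A,\;P_{\gamma_1}\cdots P_{\gamma_k}\mathbf 1_B\big).$$

This is an average of covariances of $[0,1]$-valued variables, so $|z_{A,B,k}|\le\frac14$. Under (R1), it is continuous by (2).

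**Lemma 10.** *Assume (R1)–(R3). If $z_{A,B,k}(\gamma_0,\gamma_1,\ldots,\gamma_k)=z_{A,B,k}(\gamma_0,\gamma_1',\ldots,\gamma_k')$ for all $A,B\in\mathcal A$, then $P_{\gamma_1}\cdots P_{\gamma_k}=P_{\gamma_1'}\cdots P_{\gamma_k'}$ on $L^2(\pi)$.*

**Proof.** Fix $B\in\mathcal A$, and let $g$ be the difference of the two products applied to $\mathbf 1_B$. It is bounded, with $\pi(g)=0$. The indicators of sets in $\mathcal A$ span a dense subspace of $L^2(\pi)$, so the hypothesis gives $\mathcal C_{\gamma_0}(g,g)=0$. By Lemma 9(ii), $g=P_{\gamma_0}^2g$ a.e. Iterating and using (R2) gives $g=\pi(g)=0$ a.e. The result follows by density again. ∎

**Lemma 11.** *Assume (R1)–(R3). Let $\Gamma$ have law $Q$, fix $A,B,k$, and put $Z_n=z_{A,B,k}(\Gamma_n,\ldots,\Gamma_{n+k})$. Then there is an adaptive algorithm with tuning law $Q$ and $X_0\sim\pi$ which satisfies Containment and*

$$\limsup_nT_n\ \ge\ \sigma:=\limsup_n\mathbf E\,\mathrm{Var}(Z_n\mid\mathcal H_n).$$

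**Proof.** Let $\xi_n=Z_n-\mathbf E[Z_n\mid\mathcal H_n]$, which is $\mathcal H_{n+k}$-measurable with $|\xi_n|\le\frac12$. By Lemma 9(iii), we can choose deterministic times $n_1<n_2<\cdots$ with

$$\mathbf E\xi_{n_i}^2\to\sigma,\qquad n_{i+1}-n_i>k,\qquad\omega_{2^i}(n_{i+1}-n_i-1)\le\frac1{i+1}.$$

Conditionally on the whole sequence $\Gamma$, let $\{X_n\}$ be a Markov chain with $X_0\sim\pi$. Its kernel at time $n$ is $P_{\Gamma_n}$, except at the times $n_i$, when it is

$$\tilde P_n(x,dy)=\Big[1+\xi_n\big(\mathbf 1_A(y)-P_{\Gamma_n}(x,A)\big)\Big]P_{\Gamma_n}(x,dy).$$

This is a Markov kernel, and $\tilde P_n\le2P_{\Gamma_n}$. Let $\{\mathcal G_n\}$ be the natural filtration of $\{(X_n,\Gamma_n)\}$.

We first check (1), which is immediate unless $n=n_i$ for some $i$. At such a time, all kernels used earlier are $\mathcal H_n$-measurable, because the gaps exceed $k$. So the conditional law of $(X_0,\ldots,X_n)$ given $\Gamma$ is $\mathcal H_n$-measurable. That is, $(X_0,\ldots,X_n)$ and $\Gamma$ are conditionally independent given $\mathcal H_n$. Hence $\mathbf E[\xi_n\mid\mathcal G_n]=\mathbf E[\xi_n\mid\mathcal H_n]=0$, and (1) follows.

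Next let $\nu_n=\mathcal L(X_n\mid\Gamma)$. Then $\nu_{n_1}=\pi$, and $\nu_n\le2^i\pi$ for $n\le n_{i+1}$. By the choice of the gaps,

$$\|\nu_{n_i}-\pi\|\le1/i\qquad\text{for all }i. \tag{6}$$

For $n=n_i$, put $g_n=P_{\Gamma_{n+1}}\cdots P_{\Gamma_{n+k}}\mathbf 1_B$. Then $\mathbf P[X_{n+k+1}\in B]=\mathbf E[\nu_n\tilde P_ng_n]$, and direct calculation gives $\pi\tilde P_ng_n=\pi(B)+\xi_nZ_n$. Since $\mathbf E[\xi_nZ_n]=\mathbf E\xi_n^2$, (6) yields

$$T_{n_i+k+1}\ge\mathbf E\xi_{n_i}^2-1/i\to\sigma .$$

It remains to check Containment. If $n_j\le n<n_{j+1}$, then by (6), $\nu_n$ is within $1/j$ of a probability measure bounded by $2\pi$. So $\mathbf E\,d_N(X_n,\Gamma_n)\le2\bar d_N+1/i$ for all $n\ge n_i$. For $n\le n_i$, the same expectation is at most $2^i\bar d_N$. Thus $\psi(N)\le2^i\bar d_N+1/i$ for every $i$, and $\psi(N)\to0$ by Lemma 9(i). ∎

**Proof of Theorem 8.** Suppose that no such algorithm exists. By Lemma 11, $\mathbf E\,\mathrm{Var}(Z_n\mid\mathcal H_n)\to0$ for every choice of $A,B,k$. We shall show that $Q$ is forecastable.

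Fix $k$. For each $n$, let $(\Gamma'_{n+1},\ldots,\Gamma'_{n+k})$ be a conditionally independent copy of $(\Gamma_{n+1},\ldots,\Gamma_{n+k})$ given $\mathcal H_n$. For $j\le k$,

$$\mathbf E\big[z_{A,B,j}(\Gamma_n,\Gamma_{n+1},\ldots,\Gamma_{n+j})-z_{A,B,j}(\Gamma_n,\Gamma'_{n+1},\ldots,\Gamma'_{n+j})\big]^2$$

is twice the corresponding expected conditional variance, so it tends to 0.

Let $\lambda$ be any weak limit point of the laws of $(\Gamma_n,\Gamma_{n+1},\ldots,\Gamma_{n+k},\Gamma'_{n+1},\ldots,\Gamma'_{n+k})$ on the compact space $\mathcal Y^{2k+1}$. The functions $z_{A,B,j}$ are continuous and countable in number. So Lemma 10 shows that, $\lambda$-almost surely,

$$P_{\gamma_1}\cdots P_{\gamma_j}=P_{\gamma_1'}\cdots P_{\gamma_j'},\qquad j=1,\ldots,k. \tag{7}$$

In particular, $\gamma_1=\gamma_1'$ by (R1).

Suppose first that the subspace $L$ of (R4) exists. If $\gamma_i=\gamma_i'$ for all $i<j$, then (7) gives $P_{\gamma_1}\cdots P_{\gamma_{j-1}}(P_{\gamma_j}-P_{\gamma_j'})=0$. The last factor has range in $L$, and the others map $L$ injectively into itself. So $\gamma_j=\gamma_j'$. By induction, $\gamma_k=\gamma_k'$ almost surely under every limit point $\lambda$. Hence

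$$\mathbf E\,\Delta(\Gamma_{n+k},\Gamma'_{n+k})\to0 .$$

Fix a dense sequence in $\mathcal Y$, and let $\Gamma_{n,k}$ be its first member $\gamma$ with

$$\mathbf E[\Delta(\Gamma_{n+k},\gamma)\mid\mathcal H_n]\le\mathbf E[\Delta(\Gamma_{n+k},\Gamma'_{n+k})\mid\mathcal H_n]+\frac1{n+1}.$$

Such a member exists, since the left side is continuous in $\gamma$ and the first term on the right is an average of its values. Then $\Gamma_{n,k}$ is $\mathcal H_n$-measurable and $\mathbf E\Delta(\Gamma_{n+k},\Gamma_{n,k})\to0$, as required.

The subspace $L$ was not needed for $k=1$. If instead $\mathcal Y$ is finite, that case gives $p_n\to0$, and Proposition 1 applies. ∎

**Remark.** The process of Lemma 11 can be generated in the usual order: draw $X_{n+1}$ from $P_{\Gamma_n}(X_n,\cdot)$, and then draw $\Gamma_{n+1}$ from its conditional law given $\mathcal G_n$ and $X_{n+1}$. By bounded convergence, when $\sigma>0$ this rule also fails from some fixed starting pair $(x,\gamma)$.

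We can now combine the two directions.

**Theorem 12.** *Consider any of the following:*

*(a) a Metropolis family, for any target density;*

*(b) a Gibbs family satisfying (R2);*

*(c) a lazy family satisfying (R1), (R2) and (R4), where (R4) is automatic if $a>\frac12$.*

*Let $Q$ be any tuning law. Then every adaptive algorithm which has tuning law $Q$ and satisfies Containment is ergodic if and only if $Q$ is forecastable.*

**Proof.** Sufficiency follows from parts (c), (d) and (b) of Theorem 6, respectively. For necessity, we verify the hypotheses of Theorem 8.

(a) The kernels are reversible. By (5), they are $\pi$-irreducible and aperiodic, which for a kernel with stationary distribution $\pi$ implies (R2) (Roberts and Rosenthal, 2004, Theorem 4). Since $\Delta(\gamma,\gamma')\le\|N(0,\gamma)-N(0,\gamma')\|$, the function $\Delta$ is continuous. Off the diagonal, $\pi(dx)P_\gamma(x,dy)$ has density $q_\gamma(y-x)\min[p(x),p(y)]$. So equal operators force $q_\gamma=q_{\gamma'}$ on a set of positive Lebesgue measure, whence $\gamma=\gamma'$ by analyticity. This proves (R1).

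For (R4), we use the positivity argument of Baxendale (2005). Let $r_\gamma(x)$ be the rejection probability, and for $f\in L^2(\pi)$ let $f_t=f\mathbf 1_{\{p>t\}}$. Since $\min[p(x),p(y)]=\int_0^\infty\mathbf 1_{\{p(x)>t\}}\mathbf 1_{\{p(y)>t\}}\,dt$ and $q_\gamma=q_{\gamma/2}*q_{\gamma/2}$,

$$\langle f,P_\gamma f\rangle=\pi(r_\gamma f^2)+\int_0^\infty\!\!\int(q_{\gamma/2}*f_t)^2\,dx\,dt\ \ge\ \pi(r_\gamma f^2).$$

If $p(x)>0$, then $\{p<p(x)\}$ has positive Lebesgue measure, so $r_\gamma(x)>0$. Hence $P_\gamma$ is one-to-one on $L=L^2(\pi)$.

(b) The kernels are reversible, and $\Delta(\gamma,\gamma')\le\sum_i|\gamma_i-\gamma_i'|$. For $\pi$-a.e. $x$, the measure $P_\gamma(x,\cdot)$ gives mass $\gamma_i$ to the points which differ from $x$ in coordinate $i$ alone. This proves (R1). Each $P^{(i)}$ is an orthogonal projection, so $\langle f,P_\gamma f\rangle=\sum_i\gamma_i\|P^{(i)}f\|_2^2$. The self-adjoint operators $P_\gamma$ therefore have a common null space, and its orthogonal complement serves as $L$.

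(c) Only the last assertion needs proof, and it follows from $\|P_\gamma f\|_2\ge(2a-1)\|f\|_2$. ∎

For these families, then, any condition on the tuning law which can replace Diminishing Adaptation in the theorem of Roberts and Rosenthal must imply forecastability.

**Remark.** Condition (R4) cannot be omitted from Theorem 8. On four points with $\pi$ uniform, let $P_\gamma(x,\{y\})=[1+\gamma u(x)v(y)]/4$ for $|\gamma|\le\frac12$, where $u$ and $v$ are orthogonal, mean-zero, $\pm1$-valued functions. Then (R1)–(R3) hold, and every row of $P_\gamma P_{\gamma'}$ equals $\pi$. Let $\Gamma_n=B_n/4+2^{-n-3}B_{n+1}$, with $B_n$ independent fair signs. This law can be forecast one step ahead, but not two. Yet every algorithm with this tuning law is ergodic, by Lemma 4 with $(i,j)=(0,2)$.

## 8. Finitely Many Kernels.

Theorem 12(c) and Proposition 1 give the following.

**Corollary 13.** *Consider a finite lazy family satisfying (R2), whose kernels are distinct as operators on $L^2(\pi)$. Then every algorithm which has tuning law $Q$ and satisfies Containment is ergodic if and only if $H(\Gamma_{n+1}\mid\Gamma_0,\ldots,\Gamma_n)\to0$ under $Q$.*

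Under uniform ergodicity, the worst bias is comparable to the probability $p_n$ of guessing the next kernel wrongly.

**Theorem 14.** *In the setting of Corollary 13, suppose also that $\sup_xd_N(x,\gamma)\to0$ for each $\gamma$. Then there are $c_1,c_2\in(0,\infty)$, depending only on the family, such that for every $Q$,*

$$c_1\limsup_np_n\ \le\ \sup\,\limsup_nT_n\ \le\ c_2\limsup_np_n,$$

*where the supremum is over all adaptive algorithms with tuning law $Q$.*

**Proof.** Let $q=|\mathcal Y|$; the case $q=1$ is trivial. Choose $N$ with $d_N\le\frac14$ everywhere, and put $W=qN$. Any product of $W$ kernels contains some $P_\gamma$ at least $N$ times, so it dominates $a^WP_\gamma^N$. Any two of its rows therefore overlap in mass at least $a^W/2$. It follows that every row of every product of $m$ kernels is within $\beta_m=(1-a^W/2)^{\lfloor m/W\rfloor}$ of $\pi$.

Fix $m$ and $B$, and use the greedy forecast. With empty products read as the identity, put

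$$F_n=(P_{\Gamma_{n,0}}\cdots P_{\Gamma_{n,m-n-1}})(X_n,B),\qquad\tilde F_{n+1}=(P_{\Gamma_{n,1}}\cdots P_{\Gamma_{n,m-n-1}})(X_{n+1},B).$$

For $n<m$, (1) gives $\mathbf E\tilde F_{n+1}=\mathbf EF_n$. If $\Gamma_{n+1}$ is guessed correctly, then $\Gamma_{n+1,k}=\Gamma_{n,k+1}$ for all $k$, so $F_{n+1}=\tilde F_{n+1}$. Otherwise these two differ by at most $2\beta_{m-n-1}$. Since $F_m=\mathbf 1_B(X_m)$, summing over $n$ gives

$$T_m\le\beta_m+2\sum_{n=0}^{m-1}\beta_{m-n-1}\,p_n .$$

This proves the upper bound, with $c_2=2\sum_{m\ge0}\beta_m$.

For the lower bound, Lemma 10 provides, for each triple $(\gamma_0,\gamma_1,\gamma_1')$ with $\gamma_1\ne\gamma_1'$, a pair $(A,B)$ with $z_{A,B,1}(\gamma_0,\gamma_1)\ne z_{A,B,1}(\gamma_0,\gamma_1')$. Let $\eta>0$ be the smallest absolute difference so obtained. Summing over these at most $q^3$ pairs, with $\Gamma'_{n+1}$ as in the proof of Theorem 8,

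$$\sum_{(A,B)}2\,\mathbf E\,\mathrm{Var}\big(z_{A,B,1}(\Gamma_n,\Gamma_{n+1})\mid\mathcal H_n\big)\ge\eta^2\,\mathbf P[\Gamma_{n+1}\ne\Gamma'_{n+1}]\ge\eta^2p_n .$$

The last step uses $1-\sum_iw_i^2\ge1-\max_iw_i$. Applying Lemma 11 to the best pair gives the result, with $c_1=\eta^2/(2q^3)$. ∎

## 9. Laws of Large Numbers.

Theorem 3 also controls ergodic averages.

**Theorem 15.** *Under the hypotheses of Theorem 3, $\frac1n\sum_{i=1}^ng(X_i)\to\pi(g)$ in probability, for every bounded measurable $g$.*

**Proof.** We may assume $\pi(g)=0$ and $|g|\le1$. For $j\ge i+N$, conditioning on $\mathcal G_{j-N}$ gives $|\mathbf E[g(X_i)g(X_j)]|\le2\,\mathbf E\|K_{j-N,N}-\pi\|$. At most $2nN$ pairs $i,j\le n$ have $|i-j|<N$. Hence

$$\limsup_n\mathbf E\Big(\frac1n\sum_{i=1}^ng(X_i)\Big)^2\le2\tau(N),$$

and we let $N\to\infty$. ∎

The converse in Theorem 12, however, is specific to convergence in distribution.

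**Example 16.** In the running example, let $\Gamma_n=(G_n-1)/G_{n+1}$, where the $G_n$ are independent and uniform on $\{4,\frac92\}$. The four possible values are distinct, so $\Gamma_n$ determines $(G_n,G_{n+1})$. Here $p_n=\frac12$, so by Corollary 13 some algorithm with this tuning law is not ergodic. But for every such algorithm, (4) shows that $G_nX_n+\sum_{j<n}X_j$ is a martingale with bounded increments. Hence $\frac1n\sum_{j<n}X_j\to0$ almost surely. ∎

## 10. Discussion.

Diminishing Adaptation is one way of ensuring that the next few kernels are chosen without knowledge of the next few states. Theorem 3 shows that forecastability serves the same purpose under Accessibility, and Theorem 12 shows that, for several standard families, no weaker condition on the tuning law will do. In the settings of Theorem 6(b)–(d), any tuning rule can be used with a slowly growing delay, provided the delayed algorithm satisfies Containment.

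Two limitations remain. We have not made Containment easier to verify. Also, our converse applies to more reversible families than does Theorem 6. The first half of Example 7 shows that reversibility cannot replace laziness in Theorem 6(b), but that example starts from a $\pi$-null set. We have not settled the following.

**Open Problem 17.** *Consider a reversible family satisfying (R1) and (R2), and an algorithm with $X_0\sim\pi$ which satisfies Containment and has a forecastable tuning law. Must it be ergodic?*
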